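\documentclass[12pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.9cm,right=2.9cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title[Aggregation paradoxes from a balance equation]{A short proof of the load-sharing construction of aggregation paradoxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
De Santis and Spizzichino proved that arbitrary strict rankings, one for each subset of $m$ units, are reproduced by the winning probabilities of an explicit \textit{load-sharing} model, provided that its parameters $\eps(2),\ldots,\eps(m)$ decrease fast enough. We give a short proof, which consists in summing one inequality derived from the balance equation for the set of surviving units. The proof only needs $\eps(\ell)/\eps(\ell+1)\geq\ell(\ell+2)$, in place of the original requirement $\eps(\ell)/\eps(\ell+1)>16\ell^{2}\binom{m}{\ell}$. If the same parameters are to serve for all choices of strict rankings, the order $\ell^{2}$ cannot be lowered.
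\end{abstract}

\maketitle

\section{Introduction}

A \textit{load-sharing model}, in the time-homogeneous form considered here, describes $m$ units whose failure rates depend only on which units are still working. Such models come from reliability theory, but they are also flexible enough to produce paradoxes of the kind met in voting.

Let $X_1,\ldots,X_m$ be the lifetimes of the units. For a set $A$ of units and $i\in A$, the \textit{winning probability} $\alpha_i(A)$ is the probability that $i$ is the first element of $A$ to fail. These numbers rank the elements of each set $A$, and the rankings of different sets may conflict. Comparisons within pairs can form cycles \cite{ST}, and a comparison can be reversed when a further unit is added; see e.g.\ \cite{Blyth}, \cite{DMS}.

If the order of failures is read as the preference list of a random voter, then $\alpha_i(A)$ is the share of votes for $i$ in a plurality election among the candidates in $A$. In that setting McGarvey \cite{McG} showed that the outcomes on pairs can be prescribed at will, and Saari \cite{Saari} showed the same for the rankings of all subsets.

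De Santis and Spizzichino \cite{DS} obtained a constructive result of this type. To a family $\bsig$ of strict rankings and a vector $\beps$ of small parameters they associate a load-sharing model $LS(\beps,\bsig)$. Their main theorem \cite[Theorem 3]{DS} gives explicit inequalities on $\beps$ under which this model reproduces $\bsig$. Their later paper \cite{DS2} applies the theorem to voting and treats rankings with ties. It also contains a second, non-constructive, proof that some suitable $\beps$ exists, while relying on \cite{DS} for the quantitative statement. We know of no other proof of that statement.

Our purpose is to give a short proof of the quantitative theorem, for the same models and under a weaker hypothesis (Theorem \ref{main}). We keep from \cite{DS} the idea that a comparison within $A$ is decided by the event that all the units outside $A$ fail first. In \cite{DS} this is established through upper and lower bounds on the probability of every initial sequence of failures, followed by separate worst-case estimates of a leading term and of a remainder. Here neither term is estimated on its own. The two are compared directly, through the balance equation for the set of surviving units.

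The bookkeeping by sets of survivors is classical in the theory of random utility. It goes back to Block and Marschak \cite{BM} and Falmagne \cite{Fal}, and Fiorini \cite{Fio} recast it as a network flow in order to shorten the proof of Falmagne's theorem; see \cite[Section 3]{DoS} for an account. Our contribution is its use in Lemma \ref{dominance}, which takes the place of the estimates in \cite[Lemmas 2 and 3]{DS}.

The paper is organized as follows. Section \ref{sec2} fixes notation and states the problem. Section \ref{sec3} recalls load-sharing models and proves the two identities that we need. Section \ref{sec4} contains the theorem and its proof. In Section \ref{sec5} we discuss the sharpness of the hypothesis and the meaning of the result for voting.

\section{Notation and statement of the problem}\label{sec2}

The terminology is that of \cite{DS}, \cite{DS2}. Fix $m\geq2$ and write $[m]=\{1,\ldots,m\}$. The letters $A,S,T$ always denote non-empty subsets of $[m]$. For non-negative random variables $X_1,\ldots,X_m$ which are almost surely distinct, put
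\[
\alpha_i(A):=\PP\Big(X_i=\min_{h\in A}X_h\Big),\qquad i\in A,
\]
and let $(J_1,\ldots,J_m)$ be the random permutation such that $X_{J_1}<\cdots<X_{J_m}$.

\begin{definition}
A \emph{strict ranking pattern} $\bsig$ assigns to each $A$ with $|A|\geq2$ a bijection $\sigma(A,\cdot):A\to\{1,\ldots,|A|\}$. We write $\hat\Sigma^{(m)}$ for the set of these patterns.
\end{definition}

\begin{definition}
A model for $(X_1,\ldots,X_m)$ is \emph{$p$-concordant} with $\bsig\in\hat\Sigma^{(m)}$ if, for every $A$ and all distinct $i,j\in A$,
\begin{equation}\label{conc}
\sigma(A,i)<\sigma(A,j)\iff\alpha_i(A)>\alpha_j(A).
\end{equation}
\end{definition}

Since $\sigma(A,\cdot)$ is injective, it is enough to check the implication from left to right in \eqref{conc}. The converse then follows by exchanging $i$ and $j$.

The problem is to exhibit a $p$-concordant model for each $\bsig\in\hat\Sigma^{(m)}$, with no compatibility assumed among the rankings of different sets.

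\section{Load-sharing models and the balance equation}\label{sec3}

A load-sharing model is specified by positive numbers $r_i(S)$, for $i\in S\subseteq[m]$. As long as the set of working units is $S$, the unit $i$ has the constant conditional hazard rate $r_i(S)$. This rate is denoted by $\mu_i([m]\setminus S)$ in \cite{DS}. We set
\[
R(S):=\sum_{i\in S}r_i(S).
\]

Explicitly, let $(j_1,\ldots,j_m)$ be a permutation of $[m]$, let $S_k=\{j_k,\ldots,j_m\}$, and let $0=t_0<t_1<\cdots<t_m$. At the point with coordinates $x_{j_k}=t_k$, the joint density of the lifetimes is
\[
\prod_{k=1}^{m}r_{j_k}(S_k)\,e^{-R(S_k)(t_k-t_{k-1})}
\]
(see \cite{SS} for the correspondence between conditional hazard rates and densities). Integration over the spacings $t_k-t_{k-1}$ gives
\begin{equation}\label{order}
\PP(J_1=j_1,\ldots,J_m=j_m)=\prod_{k=1}^{m}\frac{r_{j_k}(S_k)}{R(S_k)}.
\end{equation}
In other words, the successive sets of survivors form a Markov chain, which starts at $[m]$ and steps from $S$ to $S\setminus\{i\}$ with probability $r_i(S)/R(S)$. Define
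\[
w(S):=\frac{\PP(\text{the chain visits }S)}{R(S)}>0,
\]
the expected time during which the set of survivors is $S$. The probability that the chain makes the step $S\to S\setminus\{i\}$ is then $w(S)r_i(S)$.

\begin{lemma}\label{identities}
In any load-sharing model,
\begin{align}
\alpha_i(A)&=\sum_{S\supseteq A}w(S)\,r_i(S) &&\text{for } i\in A,\label{win}\\
w(S)R(S)&=\sum_{k\notin S}w(S\cup\{k\})\,r_k(S\cup\{k\}) &&\text{for } S\neq[m].\label{balance}
\end{align}
\end{lemma}

\begin{proof}
The unit $i$ is the first element of $A$ to fail exactly when the step that removes $i$ starts from a set $S\supseteq A$. This gives \eqref{win}. The chain visits $S\neq[m]$ exactly when it makes one of the mutually exclusive steps $S\cup\{k\}\to S$, with $k\notin S$. This gives \eqref{balance}.
\end{proof}

We refer to \eqref{balance} as the \emph{balance equation}.

\section{Construction of models concordant with strict ranking patterns}\label{sec4}

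The following models are those of \cite[Definition 6]{DS}.

\begin{definition}
Call $\beps=(\eps(2),\ldots,\eps(m))$ \emph{admissible} if $0<(\ell-1)\eps(\ell)<1$ for $\ell=2,\ldots,m$. For admissible $\beps$ and $\bsig\in\hat\Sigma^{(m)}$, the model $LS(\beps,\bsig)$ has the rates
\begin{equation}\label{rates}
r_i(S)=1-(\sigma(S,i)-1)\,\eps(|S|),\qquad i\in S,\ |S|\geq2,
\end{equation}
and $r_i(\{i\})=1$.
\end{definition}

Admissibility is part of the definition in \cite{DS} as well. For positive $\beps$, it just says that the rates \eqref{rates} are positive.

\begin{theorem}\label{main}
Let $\beps$ be admissible and suppose that
\begin{equation}\label{hyp}
\eps(\ell)\geq\ell(\ell+2)\,\eps(\ell+1),\qquad \ell=2,\ldots,m-1.
\end{equation}
Then $LS(\beps,\bsig)$ is $p$-concordant with $\bsig$, for every $\bsig\in\hat\Sigma^{(m)}$.
\end{theorem}

The theorem of De Santis and Spizzichino is a special case.

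\begin{corollary}[{\cite[Theorem 3]{DS}}]
Let $\beps$ be admissible and suppose that
\begin{equation}\label{old}
\frac{(m-\ell)!\,(\ell-1)!}{2\cdot m!}\,\eps(\ell)>8\ell\,\eps(\ell+1),\qquad \ell=2,\ldots,m-1.
\end{equation}
Then $LS(\beps,\bsig)$ is $p$-concordant with $\bsig$, for every $\bsig\in\hat\Sigma^{(m)}$.
\end{corollary}

Indeed, \eqref{old} reads $\eps(\ell)>16\ell^2\binom{m}{\ell}\eps(\ell+1)$, which implies \eqref{hyp}. In \cite{DS} the inequality \eqref{old} is imposed also for $\ell=1$. That case involves a number $\eps(1)$ which does not affect the rates, and we do not need it.

Since $\ell(\ell+2)<(\ell+1)^2$, Theorem \ref{main} applies to $\eps(\ell)=(\ell!)^{-2}$. Thus, whatever the value of $m$, a strict pattern $\bsig$ is realized by the rates
\begin{equation}\label{explicit}
r_i(S)=1-\frac{\sigma(S,i)-1}{(|S|!)^2},\qquad i\in S,\ |S|\geq2.
\end{equation}

\begin{example}
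Let $m=3$. Let $\bsig$ put the smaller index first in each pair, and rank the whole set in the opposite order $3,2,1$. With the rates \eqref{explicit},
\[
\alpha_1([3])=\frac{34}{105},\qquad\alpha_2([3])=\frac{35}{105},\qquad\alpha_3([3])=\frac{36}{105}.
\]
When two units are left, the one with the smaller index fails next with probability $4/7$. Hence
\[
\alpha_1(\{1,2\})=\frac{382}{735},\qquad\alpha_1(\{1,3\})=\frac{378}{735},\qquad\alpha_2(\{2,3\})=\frac{381}{735},
\]
and all three values exceed $1/2$, as required.
\end{example}

We turn to the proof. In the model $LS(\beps,\bsig)$, give each set $S$ with $|S|\geq2$ the weight
\[
f(S):=\eps(|S|)\,w(S)>0.
\]

\begin{lemma}\label{dominance}
Under the assumptions of Theorem \ref{main}, every $A$ with $|A|\geq2$ satisfies
\[
f(A)>\sum_{T\supsetneq A}(|T|-1)f(T).
\]
\end{lemma}

\begin{proof}
Let $|S|=\ell$ with $2\leq\ell<m$, and let $k\notin S$. By \eqref{rates} we have $R(S)\leq\ell$ and $r_k(S\cup\{k\})\geq1-\ell\eps(\ell+1)$. Using $\eps(\ell)<1$ and then \eqref{hyp}, we get
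\[
\eps(\ell)\,r_k(S\cup\{k\})>\eps(\ell)-\ell\,\eps(\ell+1)\geq\ell(\ell+1)\,\eps(\ell+1).
\]
The balance equation \eqref{balance}, multiplied by $\eps(\ell)/\ell$, therefore gives
\begin{equation}\label{local}
f(S)>(|S|+1)\sum_{k\notin S}f(S\cup\{k\}).
\end{equation}
This also holds for $S=[m]$, where the sum is empty. Now add \eqref{local} over all $S\supseteq A$. Every $T\supsetneq A$ occurs at least once on the right, as $S\cup\{k\}$ with $k\in T\setminus A$, and it does so with the coefficient $|T|$. Hence
\[
f(A)+\sum_{T\supsetneq A}f(T)>\sum_{T\supsetneq A}|T|\,f(T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{win} and \eqref{rates}, for distinct $i,j\in A$,
\begin{equation}\label{difference}
\alpha_i(A)-\alpha_j(A)=\sum_{T\supseteq A}\big(\sigma(T,j)-\sigma(T,i)\big)f(T).
\end{equation}
Suppose that $\sigma(A,i)<\sigma(A,j)$. The term with $T=A$ is then at least $f(A)$, and each other term is at least $-(|T|-1)f(T)$. By Lemma \ref{dominance} the sum is positive, which proves \eqref{conc}.
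\end{proof}

\section{Discussion and final remarks}\label{sec5}

The identity \eqref{difference} holds for every admissible $\beps$. Together with the balance equation, it shows that the factor $\ell(\ell+2)$ in \eqref{hyp} has the right order of magnitude.

\begin{prop}
Let $\beps$ be admissible, and suppose that $LS(\beps,\bsig)$ is $p$-concordant with $\bsig$ for every $\bsig\in\hat\Sigma^{(m)}$. Then, for $\ell=2,\ldots,m-1$,
\[
\frac{\eps(\ell)}{\eps(\ell+1)}>\ell^2\Big(1-\frac{(\ell-1)\eps(\ell)}{2}\Big)>\frac{\ell^2}{2}.
\]
\end{prop}

\begin{proof}
Fix $A$ with $|A|=\ell$ and distinct $i,j\in A$. Choose $\bsig$ with $\sigma(A,i)=1$ and $\sigma(A,j)=2$, and with $\sigma(T,j)=1$ and $\sigma(T,i)=|T|$ for all $T\supsetneq A$. Concordance and \eqref{difference} give
\[
\eps(\ell)w(A)>\sum_{T\supsetneq A}(|T|-1)f(T)
\geq\ell\,\eps(\ell+1)\sum_{k\notin A}w(A\cup\{k\})
\geq\ell\,\eps(\ell+1)\,w(A)R(A),
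\]
where the last step uses \eqref{balance} and the fact that all rates are at most $1$. It remains to substitute $R(A)=\ell-\binom{\ell}{2}\eps(\ell)$ and to recall that $(\ell-1)\eps(\ell)<1$.
\end{proof}

The passage to voting can be made by clearing denominators, as in \cite[Theorem 4]{DS2}. With the rates \eqref{explicit}, the step from a set $S$ of size $\ell\geq2$ to $S\setminus\{i\}$ has conditional probability
\[
\frac{(\ell!)^2-\sigma(S,i)+1}{d_\ell},\qquad\text{where } d_\ell:=\ell\,(\ell!)^2-\binom{\ell}{2}.
\]
Put $n=d_2\cdots d_m$. By \eqref{order}, each number $n\,\PP(J_1=j_1,\ldots,J_m=j_m)$ is an integer, and we let that many voters have the preference list $(j_1,\ldots,j_m)$. In a plurality election among the candidates in $A$, the candidate $i$ then receives $n\,\alpha_i(A)$ votes. By Theorem \ref{main}, these $n$ voters produce the prescribed strict ranking on every set of at least two candidates. We do not claim that this number of voters is minimal. For patterns with ties, which lie outside the scope of both \cite[Theorem 3]{DS} and Theorem \ref{main}, we refer to \cite{Saari} and \cite[Theorem 2]{DS2}.

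\end{document}
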